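# The Price of an Unknown Norm in the Balancing Principle

Claude

*Autonomous unpublished manuscript*

**Abstract.** The balancing principle tunes a kernel algorithm by comparing its solutions, without splitting the data. De Vito, Pereverzyev and Rosasco showed that it adapts in the expected risk for any algorithm obeying a pair of error bounds, provided the regularization parameter is at least $n^{-1/2}$, and they asked for optimal constants. We determine how far this result can be improved by selection rules that must work for every such algorithm. Let $\lambda$ be the smallest parameter allowed, polynomially small in $n$. If the kernel is bounded and its feature vectors are not relatively compact, as for the Gaussian kernel on a whole Euclidean space, the optimal factor multiplying the balanced sample error is
$$4+\Theta\Big(\sqrt{\tfrac{\log n}{n\lambda}}\Big).$$
Adaptation therefore extends down to parameters of order $\log n/n$ and no further. For relatively compact feature vectors the logarithm can be reduced. The leading term $4$, which replaces the customary $6$, is also the optimal constant for selection in a known Hilbert norm.

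## 1. Introduction

The error of a regularized learning algorithm is usually bounded by the sum of a sample error, which is known, and an approximation error, which is not. The balancing principle [7, 4, 10] chooses the regularization parameter from the first term alone, and its error is at most $6$ times the common value of the two terms at their crossing point. It requires that the norm measuring the error can be evaluated.

In supervised learning the relevant norm depends on the unknown distribution. De Vito, Pereverzyev and Rosasco [2] overcame this by balancing twice, in the empirical norm and in the norm of the reproducing kernel Hilbert (RKH) space, and keeping the smaller parameter. Their theorem uses nothing about the algorithm except two error bounds. It is restricted to $\lambda\ge n^{-1/2}$, and its constant exceeds $10$ and grows with the kernel bound and the confidence. In [2, Remark 2] they raise the problem of optimal constants.

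Later work on kernel methods sharpened the upper bounds for spectral algorithms. Capacity dependent rates were obtained in [9, 11], one rule for both norms in [1], and rates without iterated logarithms for regularized least squares in [8]. These analyses reach parameters well below $n^{-1/2}$, with constants that are not optimized. For a known norm, the constants of several balancing rules are compared in [5]. For scalar estimators, the oracle bound of [13] was tightened in [15]. We are not aware of a lower bound in this literature on what the ignorance of the norm must cost.

In this paper we give such a lower bound, together with a rule that attains it. The cost has two parts. The first is the constant $4$, which is due to the unknown approximation error and is present even when the norm is known. The second is due to the unknown norm. It is of order $\sqrt{\log n/(n\lambda)}$ exactly when the feature vectors of the kernel are not relatively compact, and of smaller order otherwise.

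The paper is organized as follows. Section 2 fixes the setting. Section 3 describes the results informally, and Section 4 contains the statements and proofs. Section 5 shows that adaptation can break down for regularized least squares itself.

## 2. Regularized Learning and the Price of Adaptation

### 2.1. Background

The training set $\mathbf z=(x_i,y_i)_{i=1}^n$ is drawn i.i.d. from a distribution $\rho$ on $X\times\mathbb R$ with $\int y^2d\rho<\infty$. Let $\mathcal H$ be a separable RKH space with measurable kernel $K$. Write $K_x=K(x,\cdot)$ and assume $\kappa^2=\sup_xK(x,x)<\infty$. The *feature set* is $\Phi=\{K_x:x\in X\}\subset\mathcal H$.

We assume that the expected square loss has a minimizer in $\mathcal H$, and denote by $f_{\mathcal H}$ the one of least norm. Put
$$\|f\|_\rho^2=\int f^2d\rho_X,\qquad \|f\|_{\mathbf z}^2=\frac1n\sum_{i=1}^nf(x_i)^2 .$$
The excess risk of $f\in\mathcal H$ is $\|f-f_{\mathcal H}\|_\rho^2$.

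### 2.2. Algorithms and Selection Rules

Fix a grid $0<\lambda_0<\dots<\lambda_N$. An *algorithm* maps $\mathbf z$ to solutions $f_0,\dots,f_N$, one for each grid point.

The sample error $\mathcal S(\lambda)>0$ is known, continuous and strictly decreasing. The approximation error $\mathcal A(\lambda)$ is unknown, continuous and nondecreasing, with $\mathcal A(0)=0$. We assume that they cross at a point $\lambda_o\in[\lambda_0,\lambda_N]$. Let $\lambda_*=\lambda_{i_*}$ be the largest grid point not exceeding $\lambda_o$, and write $s_i=\mathcal S(\lambda_i)$ and $s_*=\mathcal S(\lambda_*)$. Then
$$\mathcal A(\lambda_i)\le s_*\le s_i\qquad(i\le i_*).\tag{1}$$

We measure errors in units of $s_*$. If $s_i\le qs_{i+1}$ for all $i$, then $s_*\le q\mathcal A(\lambda_o)$, which gives bounds in the form used in [2]. In all our lower bounds $\lambda_*=\lambda_o$, so that $s_*=\mathcal A(\lambda_o)$.

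**Assumption 1.** *The solutions and $f_{\mathcal H}$ lie in a Hilbert space with known norm. With probability at least $1-\eta$, for all $i$,*
$$\|f_i-f_{\mathcal H}\|\le\mathcal S(\lambda_i)+\mathcal A(\lambda_i).$$

**Assumption 2.** *The solutions lie in $\mathcal H$. With probability at least $1-\eta$, for all $i$,*
$$\max\big\{\|f_i-f_{\mathcal H}\|_\rho,\ \sqrt{\lambda_i}\,\|f_i-f_{\mathcal H}\|_{\mathcal H}\big\}\le\mathcal S(\lambda_i)+\mathcal A(\lambda_i).$$

The latter is the pair of bounds in [2, Assumption 2], with the known factors absorbed into $\mathcal S$ and $\mathcal A$. We impose no lower limit on the parameter.

A *selection rule* knows $n,\eta,K$, the grid and $\mathcal S$. It receives $\mathbf z$ and $f_0,\dots,f_N$, and returns one of these solutions. An *estimator* has the same information and may return any function. Neither is told $\rho$, $\mathcal A$, or which algorithm was run.

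Fix $K$ and $\eta\in(0,1/8]$. The *price of adaptation* $C_n(\lambda)$ is the infimum of all $C$ for which some selection rule $\hat f$ guarantees
$$\|\hat f-f_{\mathcal H}\|_\rho\le Cs_*\quad\text{with probability at least }1-2\eta$$
whenever Assumption 2 holds and $\lambda_0\ge\lambda$. Theorem 3 of [2] is a guarantee of this type for $\lambda$ of order $n^{-1/2}$.

## 3. The Limits of Adaptive Regularized Learning

### 3.1. When the Error Measure is Known

Each guess $j$ for the index $i_*$ leaves a set of possible targets, an intersection of balls, much as in the confidence interval rule of [3]. We reject a solution if it is too far from some target allowed by a smaller parameter, and we take the most regularized solution that survives.

In a Hilbert space this procedure stops before the sample error has tripled, which gives the constant $4$. No selection rule does better (Theorem 1).

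### 3.2. For the Expected Risk

We use the RKH norm only to discard solutions, and then apply the same rule in the empirical norm. This gives (Theorem 2)
$$\|\hat f-f_{\mathcal H}\|_\rho\le\Big(4+O\Big(\kappa\sqrt{\tfrac{\log(n/\eta)}{n\lambda_*}}\Big)\Big)s_* .$$

The converse (Theorem 3) rests on two situations that look alike. In the first, the solutions differ at an input of small probability. In the second, that input has larger probability, but the algorithm has picked it out of many because it happens to be underrepresented in the sample. The two situations call for different parameters.

For $\dim\mathcal H\ge2$ and polynomially small $\lambda$, the outcome is as follows (Corollary 1).

| Feature set | Lower bound on $C_n(\lambda)-4$ | Upper bound on $C_n(\lambda)-4$ |
|---|---|---|
| not relatively compact | $c\sqrt{\log n/(n\lambda)}$ | $O\big(\sqrt{\log n/(n\lambda)}\big)$ |
| relatively compact | $c/\sqrt{n\lambda}$ | $o\big(\sqrt{\log n/(n\lambda)}\big)$ |
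| Hölder image of a bounded Euclidean set | $c/\sqrt{n\lambda}$ | $O\big(\sqrt{\log\log n/(n\lambda)}\big)$ |

**Example 1** (Gaussian Kernel). On a whole Euclidean space the Gaussian kernel belongs to the first row. The price tends to $4$ if and only if $n\lambda/\log n\to\infty$, and it is bounded if and only if $n\lambda/\log n$ stays away from zero. On a bounded domain the same kernel belongs to the last row.

**Example 2** (Regularized Least Squares). In the setting of [2, Example 6], $\mathcal S$ is a multiple of $(n\lambda)^{-1/2}$ and $\mathcal A$ is a multiple of $\lambda^r$, with $1/2<r\le1$. On a geometric grid our factor is $4+O(n^{-r/(2r+1)}\sqrt{\log n})$.

**Remark 1** (Scope). The lower bounds concern what follows from Assumptions 1 and 2. They use labels with rare large values, and Theorem 3 uses a specially constructed algorithm. They do not exclude better results for a particular algorithm under further conditions on the noise. For rules that see the labels only through the solutions, as balancing rules do, Theorem 3 also holds with noiseless labels. We do not close the gaps in the last two rows of the table, nor find the best constant for estimators other than selection rules.

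## 4. Mathematical Results

### 4.1. Results for a Known Norm

Let $g_0,\dots,g_m$ be points of a real Hilbert space $V$, and let $t_0>\dots>t_m>0$ be *levels*. Define
$$F_j=\{f\in V:\ \|g_i-f\|\le t_i+t_j\ \text{ for all }i\le j\},\qquad r=\max\{j:F_j\ne\emptyset\}.$$
Call $i$ *rejected* if $\|g_i-f\|>4t_j$ for some $j<i$ and some $f\in F_j$. Let $\hat\imath$ be the largest index $i\le r$ that is not rejected. It exists, because $F_0\neq\emptyset$ and $0$ is never rejected.

**Lemma 1.** *For every $j$ and every $f\in F_j$, we have $t_{\hat\imath}\le3t_j$ and $\|g_{\hat\imath}-f\|\le4t_j$.*

*Proof.* It suffices to prove $t_{\hat\imath}\le3t_r$. Indeed, $f\in F_j$ implies $j\le r$, so $t_{\hat\imath}\le3t_j$. If $j<\hat\imath$, the second claim holds because $\hat\imath$ is not rejected. If $j\ge\hat\imath$, then $\|g_{\hat\imath}-f\|\le t_{\hat\imath}+t_j\le4t_j$.

Scale and translate so that $t_r=1$ and $0\in F_r$. Write $g(t_i)=g_i$ and $F(t_i)=F_i$. The sets $F(t)$ increase with $t$, and
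$$\|g(t)\|\le t+1\qquad(t\ge1).\tag{2}$$

Suppose $t_{\hat\imath}>3$, so that every level in $[1,3]$ is rejected. Starting at level $1$ and following the rejections, we obtain levels
$$1=\tau_0<\dots<\tau_{l-1}\le3<\tau_l$$
and points $h_i\in F(\tau_i)$ with
$$\|g(\tau_{i-1})-h_i\|>4\tau_i\qquad(1\le i\le l).\tag{3}$$
We show that the last three rejections are incompatible.

*The last rejection.* Put $b=\tau_{l-1}$ and $c=\tau_l$. Since $\|h_l-g(c)\|\le2c$, (3) gives $\|g(b)-g(c)\|>2c$. With (2) this implies $c<b+2$. Hence $b>1$ and $l\ge2$.

Let $y=\frac23g(b)+\frac13g(c)$. For every $f$,
$$\|f-y\|^2=\tfrac23\|f-g(b)\|^2+\tfrac13\|f-g(c)\|^2-\tfrac29\|g(b)-g(c)\|^2 .$$
Applying this to $f\in F(b)$ and to $f=0$, we get
$$\|f-y\|^2\le\tfrac83b^2+\tfrac13(b+c)^2-\tfrac89c^2,\qquad \|y\|^2\le\tfrac23(b+1)^2+\tfrac13(c+1)^2-\tfrac89c^2 .$$
Both right-hand sides decrease in $c$ for $c\ge b$, so we may replace $c$ by $3$. Thus $\|f-y\|\le P$ for all $f\in F(b)$, and $\|y\|\le Q$, where
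$$P^2=3b^2+2b-5,\qquad Q^2=\tfrac23(b^2+2b-3).$$
These numbers satisfy
$$P\le\tfrac95b,\qquad Q\le b,\qquad P+Q<4b-\tfrac52 .\tag{4}$$
The first two inequalities amount to $6b^2-50b+125\ge0$ and $b^2-4b+6\ge0$. For the third, use $(P+Q)^2\le\frac32P^2+3Q^2$ and
$$\big(4b-\tfrac52\big)^2-\tfrac32P^2-3Q^2=\tfrac14(38b^2-108b+79).$$
All three quadratics have negative discriminant, which proves (4).

*The previous rejection.* Put $a=\tau_{l-2}$. Since $h_{l-1}\in F(b)$, (3) and (4) give
$$\|g(a)-y\|>4b-P\ge\tfrac{11}5b,\qquad a+1\ge\|g(a)\|>4b-P-Q>\tfrac52 .$$
Hence $a>3/2$ and $l\ge3$.

*The one before.* Let $h=h_{l-2}\in F(a)\subset F(b)$. By (2) and (3),
$$\|h\|>4a-(\tau_{l-3}+1)>3a-1 .$$
On the other hand, Ptolemy's inequality for the points $0,h,g(a),y$ gives
$$\|h\|\,\|g(a)-y\|\le\|g(a)\|\,\|h-y\|+\|y\|\,\|h-g(a)\|\le\tfrac95b(a+1)+2ab .$$
Therefore $\|h\|\le(19a+9)/11$. The two bounds on $\|h\|$ force $a<10/7$, which contradicts $a>3/2$. ∎

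**Theorem 1.**

*(i) Under Assumption 1, the rule above with $g_i=f_i$ and $t_i=s_i$ satisfies $\|f_{\hat\imath}-f_{\mathcal H}\|\le4s_*$ with probability at least $1-\eta$.*

*(ii) Let the algorithm be kernel principal component regression with $K(x,x')=xx'$ on $[0,1]$, and let the norm be $\|\cdot\|_{\mathcal H}$. Suppose that $s_b=3s_N$ for some grid point $\lambda_b\le1$. For every selection rule there is a distribution satisfying Assumption 1 under which the error is at least $4s_*$ with probability at least $1-\eta$.*

*Proof.* (i) On the event of Assumption 1, (1) gives $f_{\mathcal H}\in F_{i_*}$. Apply Lemma 1.

(ii) Identify $f\in\mathcal H$ with its slope, and put $s=s_N$. At parameter $\lambda$, the algorithm returns the least squares slope if $\frac1n\sum x_i^2\ge\lambda$, and zero otherwise.

Let $x=\sqrt{\lambda_b}$ surely, and let $y=6sx$ with probability $1-\eta/n$. Choose the remaining value of $y$ so that $f_{\mathcal H}=2s$ in a first distribution and $f_{\mathcal H}=12s$ in a second. Under either one, with probability at least $1-\eta$, all examples equal $(x,6sx)$. Then $f_i=6s$ for $i\le b$, and $f_i=0$ for $i>b$.

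The first distribution satisfies Assumption 1 with $\mathcal A=s$ on the whole grid, so $s_*=s$. The second satisfies it with $\mathcal A=3s$ on $[\lambda_0,\lambda_b]$ and $\mathcal A(\lambda_{b+1})=12s$, so $s_*=3s$. An index $i\le b$ has error $4s$ under the first distribution. An index $i>b$ has error $12s$ under the second. ∎

**Remark 2** (Computing the Rule). We may enlarge $V$ by one dimension. A point $f$ then enters only through its projection $f'$ on the span of the $g_i$ and through $z=\|f\|^2$, subject to $z\ge\|f'\|^2$. Each $\|g_i-f\|^2$ is affine in $(f',z)$. The tests in the rule are therefore convex programs involving only the Gram matrix of the solutions.

### 4.2. Upper Bound for the Expected Risk

We first compare the empirical norm with the true one. Relative bounds on the empirical covariance operator are standard, see for instance [12]. The version below also records how well $\Phi$ is approximated in finite dimension.

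**Proposition 1.** *Let $E\subset\mathcal H$ be a subspace of dimension $\nu\ge0$ with $\operatorname{dist}(K_x,E)\le\varepsilon$ for all $x$. Put $M=1+\lceil\log_2n\rceil$ and*
$$\ell_1=\log\frac{16(2\nu+1)M}\eta,\qquad\ell_2=\log\frac{16(n+1)M}\eta,\qquad\delta=6\sqrt{\frac{2\kappa^2\ell_1+\varepsilon^2\ell_2}n}.$$
*With probability at least $1-\eta$, all $g\in\mathcal H$ satisfy*
$$\big|\|g\|_\rho-\|g\|_{\mathbf z}\big|\le\delta\|g\|_{\mathcal H}.\tag{5}$$

The choice $E=\{0\}$, $\varepsilon=\kappa$ is always allowed, and gives $\delta=O(\kappa\sqrt{\log(n/\eta)/n})$.

*Proof.* By scaling we take $\kappa=1$. We may also assume that $\mathcal H$ is finite dimensional. Otherwise, project $K_x$ on increasing finite dimensional subspaces that contain $E$ and have dense union. The events that (5) holds on these subspaces decrease to the desired event.

We use the following inequality [14, Theorem 7.7.1]. Let $Y$ be a sum of independent centered symmetric matrices of norm at most $L$, and let $\mathbb EY^2\preceq W$ and $v=\|W\|$. Then, for $t\ge\sqrt v+L/3$,
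$$\mathbb P(\lambda_{\max}(Y)\ge t)\le4\,\frac{\operatorname{tr}W}v\exp\Big(\frac{-t^2/2}{v+Lt/3}\Big).$$

Suppose that $Z$ is a random symmetric matrix with $\|Z-\mathbb EZ\|\le b$, $\|\mathbb EZ^2\|\le b$ and $\operatorname{tr}\mathbb EZ^2\le br$. Obtain $nW$ from $\mathbb EZ^2$ by raising its top eigenvalue to $b$, so that $v=L=b/n$. For the mean $\bar Z$ of $n$ independent copies, the inequality applied to both signs gives
$$\mathbb P\big(\|\bar Z-\mathbb EZ\|>2\sqrt{b\ell/n}\big)\le8(r+1)e^{-\ell}\qquad(1\le\ell\le n/b).\tag{6}$$

Put $\gamma=\delta/6$ and fix $\mu\ge\gamma^2$. Note that $\gamma^2\ge1/n$. Let
$$T=\mathbb EK_xK_x^\top,\qquad R=(T+\mu)^{-1/2},\qquad\varphi=RK_x .$$
Then $\|\varphi\|^2\le1/\mu$, and $B=\mathbb E\varphi\varphi^\top$ satisfies $B\preceq I$ and $\operatorname{tr}B\le1/\mu\le n$.

Let $\Pi$ be the orthogonal projection on $RE$. Put $u=\Pi\varphi$ and $\psi=\varphi-u$. We have $\|\psi\|^2\le\varepsilon^2/\mu$ and $\mathbb E\|u\|^2=\operatorname{tr}\Pi B\Pi\le\nu$. Split $\varphi\varphi^\top=Z_1+Z_2$, where $Z_2=\psi\psi^\top$.

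The matrix $Z_1=\varphi\varphi^\top-\psi\psi^\top=u\varphi^\top+\psi u^\top$ has norm at most $1/\mu$, and
$$Z_1^2\preceq2\|\varphi\|^2uu^\top+2\|u\|^2\psi\psi^\top .$$
The two terms act on orthogonal subspaces, so $\|\mathbb EZ_1^2\|\le2/\mu$. Also $\operatorname{tr}\mathbb EZ_1^2\le4\nu/\mu$. Thus (6) applies to $Z_1$ with $b=2/\mu$, $r=2\nu$ and $\ell=\ell_1$.

The matrix $Z_2$ is positive, has norm at most $\varepsilon^2/\mu$, and satisfies $\mathbb EZ_2^2\preceq(\varepsilon^2/\mu)(I-\Pi)B(I-\Pi)$. Unless $\varepsilon=0$, when $Z_2=0$, (6) applies to it with $b=\varepsilon^2/\mu$, $r=n$ and $\ell=\ell_2$. In both cases $\ell\le n/b$ follows from $\mu\ge\gamma^2$.

Adding the two bounds, we find that with probability at least $1-\eta/M$, for all $g$,
$$\big|\|g\|_\rho^2-\|g\|_{\mathbf z}^2\big|\le\frac{2\sqrt2\,\gamma}{\sqrt\mu}\big(\|g\|_\rho^2+\mu\|g\|_{\mathcal H}^2\big).\tag{7}$$
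Take a union bound over $\mu=2^j\gamma^2$, $0\le j<M$. The largest of these values is at least $1$.

Now let $\|g\|_{\mathcal H}=1$, so that $\|g\|_\rho\le1$. If $\|g\|_\rho>\gamma$, choose $\mu\in[\|g\|_\rho^2,2\|g\|_\rho^2]$. The right side of (7) is at most $6\gamma\|g\|_\rho$, and (5) follows on dividing by $\|g\|_\rho+\|g\|_{\mathbf z}$. If $\|g\|_\rho\le\gamma$, choose $\mu=\gamma^2$. The right side is at most $4\sqrt2\gamma^2$, and (5) follows from $|\alpha-\beta|^2\le|\alpha^2-\beta^2|$ for $\alpha,\beta\ge0$. ∎

The rule for the expected risk has two steps. The first is a version of the RKH norm balancing of [2].

1. Let $m$ be the largest index such that $\|f_i-f_j\|_{\mathcal H}\le4s_j/\sqrt{\lambda_j}$ for all $j\le i\le m$.
2. Apply the rule of Section 4.1 to $f_0,\dots,f_m$, viewed as vectors of $\mathbb R^n$ with the norm $\|\cdot\|_{\mathbf z}$. Use the levels $t_i=(1+2\delta_i)s_i$, where $\delta_i=\delta/\sqrt{\lambda_i}$.

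**Theorem 2.** *Let $\delta$ be as in Proposition 1. Under Assumption 2, with probability at least $1-2\eta$,*
$$\|f_{\hat\imath}-f_{\mathcal H}\|_\rho\le\Big(4+\frac{14\,\delta}{\sqrt{\lambda_*}}\Big)s_* .$$

*Proof.* We work on the event where (5) and the bounds of Assumption 2 hold. Write $\delta_*$ and $t_*$ for the values at $i_*$.

By (1), for $j\le i\le i_*$ we have
$$\|f_i-f_j\|_{\mathcal H}\le\frac{2s_i}{\sqrt{\lambda_i}}+\frac{2s_j}{\sqrt{\lambda_j}}\le\frac{4s_j}{\sqrt{\lambda_j}} .$$
Hence $m\ge i_*$. Comparing with $f_{i_*}$ gives
$$\|f_i-f_{\mathcal H}\|_{\mathcal H}\le6s_*/\sqrt{\lambda_*}\qquad(i_*\le i\le m).\tag{8}$$

For $i\le i_*$, (1) and (5) give
$$\|f_i-f_{\mathcal H}\|_{\mathbf z}\le(1+\delta_i)(s_i+s_*)\le t_i+t_* .$$
So $f_{\mathcal H}\in F_{i_*}$. Lemma 1 yields $t_{\hat\imath}\le3t_*$ and $\|f_{\hat\imath}-f_{\mathcal H}\|_{\mathbf z}\le4t_*$.

If $\hat\imath\ge i_*$, then by (5) and (8),
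$$\|f_{\hat\imath}-f_{\mathcal H}\|_\rho\le4t_*+6\delta_*s_*=(4+14\delta_*)s_* .$$
If $\hat\imath<i_*$, then $\delta_{\hat\imath}\ge\delta_*$, so $s_{\hat\imath}/s_*\le t_{\hat\imath}/t_*\le3$. Assumption 2 then bounds the error directly by $s_{\hat\imath}+s_*\le4s_*$. ∎

### 4.3. Lower Bound for the Expected Risk

The proof of the next theorem uses the classical second moment bound for a mixture of alternatives, see [6].

**Theorem 3.** *Suppose that there are points $\xi_0,\dots,\xi_d\in X$ whose kernel matrix has smallest eigenvalue at least $a>0$, where $1\le d\le\sqrt n$. Let $0<\lambda\le a/(128d)$, and put*
$$D=\frac18\sqrt{\frac{a\log(d+1)}{n\lambda}},\qquad k=3+\frac D6 .$$
*Let $\mathcal S(t)=\sigma/\sqrt t$ for any $\sigma>0$, and take any grid with $\lambda_0=\lambda$ and $\lambda_N=k^2\lambda$.*

*For every selection rule $\hat f$ there are a distribution and a deterministic algorithm, satisfying the bounds of Assumption 2 surely, for which*
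$$\mathbb P\big(\|\hat f-f_{\mathcal H}\|_\rho\ge(4+D/6)\,s_*\big)\ge\tfrac13 .$$
*The same holds for every estimator, with $D/12$ in place of $4+D/6$. If $d=1$, the algorithm does not depend on $\hat f$ or on the distribution.*

*Proof.* **Parameters.** Put $s=s_N$, so that $s_0=ks$. Put $\Delta^2=\log(d+1)/(64n)$, so that $D=\Delta\sqrt{a/\lambda}$. Set
$$(p',\zeta)=(16\lambda/a,\ 2)\ \text{ if }D\le6,\qquad(p',\zeta)=(\lambda/a,\ 0)\ \text{ if }D>6 .$$
Define $p$ by $\sqrt p=\sqrt{p'}+\Delta$, and let $\theta=\sqrt{p/p'}$. Thus $\theta=1+D/4$ in the first case and $\theta=1+D$ in the second. The hypotheses give
$$dp\le32d\lambda/a+2d\Delta^2\le\tfrac12 .$$

For $1\le j\le d$, let $e_j\in\mathcal H$ be the function of least norm that equals $s/\sqrt{p'}$ at $\xi_j$ and vanishes at the other $\xi_l$. Then
$$\|e_j\|_{\mathcal H}\le s/\sqrt{ap'} .\tag{9}$$

**Distributions.** Under $\rho_0$, each of $\xi_1,\dots,\xi_d$ has mass $p$, the point $\xi_0$ has mass $p_0=1-dp\ge1/2$, and $y=0$. So $f_{\mathcal H}=0$ and $\|e_j\|_{\rho_0}=\theta s$.

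Under $\rho_j$, for $1\le j\le d$, the mass of $\xi_j$ is lowered to $p'$ and the difference is moved to $\xi_0$. Thus $\|e_j\|_{\rho_j}=s$. The target is
$$f_{\mathcal H}=(2k/\theta+k+1)\,e_j .$$
The label is $y=10nf_{\mathcal H}(x)$ with probability $1/(10n)$, and $y=0$ otherwise.

**Algorithms.** Every algorithm we consider picks an index $J\in\{1,\dots,d\}$ and returns
$$f_0=\frac{2k}\theta\,e_J,\qquad f_i=\Big(\frac{2k}\theta+k+1+\zeta\Big)e_J\quad(i\ge1).$$
Under $\rho_j$ we use the constant choice $J=j$. Under $\rho_0$ the choice will depend on the sample.

We check Assumption 2 under $\rho_0$, for any $J$. We have $\|f_0\|_{\rho_0}=2ks$. By (9) and $ap'\ge\lambda$, also $\sqrt\lambda\|f_0\|_{\mathcal H}\le2ks$. So we may take $\mathcal A(\lambda_0)=ks$ and $\mathcal A(\lambda_1)$ sufficiently large. Then $\lambda_*=\lambda_o=\lambda_0$ and $s_*=ks$.

Under $\rho_j$, both errors of $f_0$ in Assumption 2 are at most $(k+1)s=s_0+s$. For $i\ge1$ we have $f_i-f_{\mathcal H}=\zeta e_j$. This vanishes if $D>6$. If $D\le6$, then $k\le4$ and $\lambda_i\le ap'$, so both errors are at most $2s\le s_i+s$. We may therefore take $\mathcal A=s$ on the grid. Then $\lambda_*=\lambda_o=\lambda_N$ and $s_*=s$.

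**The cost of a wrong decision.** Under $\rho_j$, the solution $f_0$ has error $(k+1)s=(4+D/6)s_*$. Under $\rho_0$, each $f_i$ with $i\ge1$ has error
$$\Big(2+\theta\Big(1+\frac{1+\zeta}k\Big)\Big)s_* .$$
If $D>6$, the factor is at least $3+D\ge4+D/6$. If $D\le6$, then $3/k\ge1-D/18$, and the factor is at least
$$2+\Big(1+\frac D4\Big)\Big(2-\frac D{18}\Big)\ge4+\frac D6 .$$
For a selection rule, let $G$ be the event that it returns some $f_i$ with $i\ge1$.

For an estimator, write $\hat f(\xi_J)=v\,e_J(\xi_J)$, and let $G=\{|v|\ge k/2\}$. On $G$, its error under $\rho_0$ is at least $\theta ks/2=\theta s_*/2$. Off $G$, its error under $\rho_j$ is at least $ks_*/2$. Both $\theta$ and $k$ are at least $D/6$.

In either case $G$ is determined by $(\mathbf z,J)$. It remains to show that $G$ has probability at least $1/3$ under $\rho_0$ for some algorithm, or that its complement has probability at least $1/3$ under some $\rho_j$.

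**The two situations look alike.** Let $L_j$ be the likelihood ratio of the inputs $(x_1,\dots,x_n)$ under $\rho_j$ with respect to $\rho_0$, and let $\bar L=\frac1d\sum_jL_j$. We compare two laws of $(\mathbf z,J)$.

- Under $\mathbb P_0$, draw $\mathbf z$ from $\rho_0^n$, and then take $J=j$ with probability $L_j/(d\bar L)$.
- Under $\mathbb P_1$, draw $J$ uniformly, and then draw $\mathbf z$ from $\rho_J^n$.

Setting all labels to zero changes $\mathbb P_1$ by at most $1/10$ in total variation. The resulting law has density $\bar L$ with respect to $\mathbb P_0$. Hence
$$\operatorname{TV}(\mathbb P_0,\mathbb P_1)\le\tfrac1{10}+\tfrac12\sqrt{\operatorname{Var}_0\bar L}.$$

We have $(p-p')^2\le4p\Delta^2$ and $p\le1/2\le p_0$. Therefore
$$\mathbb E_0L_j^2=\Big(1+(p-p')^2\Big(\frac1p+\frac1{p_0}\Big)\Big)^n\le e^{8n\Delta^2}=(d+1)^{1/8}\le1+\frac d8 .$$
For $j\ne l$, using $\log(d+1)\le d$,
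$$\mathbb E_0L_jL_l=\Big(1+\frac{(p-p')^2}{p_0}\Big)^n\le e^{8np\Delta^2}\le e^{pd/8}\le e^{1/16}.$$
It follows that $\operatorname{Var}_0\bar L\le\frac18+e^{1/16}-1<0.19$, and so $\operatorname{TV}(\mathbb P_0,\mathbb P_1)<1/3$. Consequently
$$\mathbb P_0(G)+\mathbb P_1(G^c)\ge\tfrac23 .$$

If $\mathbb P_1(G^c)\ge1/3$, then some $\rho_j$, with the algorithm $J=j$, proves the theorem. Otherwise $\mathbb P_0(G)\ge1/3$. For each of the finitely many samples possible under $\rho_0$, choose a value of $J$ for which $G$ occurs, if there is one. This deterministic algorithm, with $\rho_0$, proves the theorem. ∎

**Corollary 1.** *Fix a kernel as in Section 2.1 with $\dim\mathcal H\ge2$. Fix $\eta\in(0,1/8]$ and $\beta\in(0,1]$, and let $0<\lambda\le n^{-\beta}$. The following hold as $n\to\infty$, uniformly in $\lambda$, with positive constants depending only on $K,\eta,\beta$.*

*(i) If $\Phi$ is not relatively compact in $\mathcal H$, then*
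$$c\sqrt{\frac{\log n}{n\lambda}}\le C_n(\lambda)-4\le c'\sqrt{\frac{\log n}{n\lambda}} .$$
*Moreover, no estimator guarantees a factor smaller than $c\sqrt{\log n/(n\lambda)}$.*

*(ii) If $\Phi$ is relatively compact, then*
$$\frac c{\sqrt{n\lambda}}\le C_n(\lambda)-4=o\Big(\sqrt{\frac{\log n}{n\lambda}}\Big).$$

*(iii) If $X$ is a bounded subset of a Euclidean space and $x\mapsto K_x$ is Hölder continuous, then*
$$C_n(\lambda)-4\le c'\sqrt{\frac{\log\log n}{n\lambda}} .$$

*Proof.* (i) The upper bound is Theorem 2 with $E=\{0\}$.

For the lower bounds, note that $\Phi$ is bounded and not relatively compact. Hence there are $w\in\mathcal H$, $\alpha>0$ and points $\xi_j$ such that $K_{\xi_j}\to w$ weakly and $\|K_{\xi_j}-w\|_{\mathcal H}\ge\alpha$. Let $v_j$ be the projection of $K_{\xi_j}$ on $w^\perp$. Then $v_j\to0$ weakly and $\liminf\|v_j\|\ge\alpha$.

Passing to a subsequence, we may assume that $\|v_j\|^2\ge\alpha^2/2$ and $\sum_{l\ne j}|\langle v_j,v_l\rangle|\le\alpha^2/4$ for all $j$. By diagonal dominance, every finite Gram matrix of the $v_j$ has smallest eigenvalue at least $a=\alpha^2/4$. The kernel matrix of the corresponding $\xi_j$ dominates it. Apply Theorem 3 with $d=\lfloor n^{\beta/2}\rfloor$.

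(ii) Since $\dim\mathcal H\ge2$, some two points have an invertible kernel matrix. Theorem 3 with $d=1$ gives the lower bound.

For the upper bound, let $E$ be spanned by $\lceil\log n\rceil$ points of $\Phi$ forming a net whose radius $\varepsilon$ tends to zero. Then $\ell_1=O(\log\log n)$ and $\ell_2=O(\log n)$. Hence $\delta=o(\sqrt{\log n/n})$ in Theorem 2.

(iii) Now $\Phi$ has nets with $\nu$ points and radius $O(\nu^{-\gamma})$, for some $\gamma>0$. Taking $\nu=\lceil(\log n)^{1/\gamma}\rceil$ gives $\delta=O(\sqrt{\log\log n/n})$. ∎

## 5. An Example with Regularized Least Squares

The breakdown at small parameters is not confined to constructed algorithms. Below $1/n$ it can occur for regularized least squares in one variable, even for estimators that know the algorithm.

**Proposition 2.** *Let the algorithm be regularized least squares with $K(x,x')=xx'$ on $[0,1]$. Let $0<\lambda\le\eta/(2n)$, and take any grid with $\lambda_0=\lambda$ and $\lambda_N=2\eta/n$. There are a sample error $\mathcal S(t)=\sigma/\sqrt t$ and two distributions satisfying Assumption 2 with the following property. Every estimator with values in $\mathcal H$ has, under one of them,*
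$$\|\hat f-f_{\mathcal H}\|_\rho\ge\frac13\Big(\frac{2\eta}{n\lambda}\Big)^{1/4}s_*$$
*with probability at least $1-\eta$.*

*Proof.* Put $\gamma=\eta/n$, $\theta=(2\gamma/\lambda)^{1/4}\ge\sqrt2$ and $\sigma=\theta\lambda$. Then $\sigma=2\gamma/\theta^3\le\gamma$.

Both distributions give mass $1-\gamma$ to the example $(\sqrt\sigma,\sqrt\sigma)$. The first gives mass $\gamma$ to $(\sqrt\sigma,-(1-\gamma)\sqrt\sigma/\gamma)$, so its target has slope $0$. The second gives mass $\gamma$ to $(1,1)$, so its target has slope $1$. With probability at least $1-\eta$ the sample contains only the common example. The solution at parameter $t$ then has slope $\sigma/(\sigma+t)$.

Under the first distribution, the two errors in Assumption 2 are $\sigma^{3/2}/(\sigma+t)$ and $\sigma\sqrt t/(\sigma+t)$. Both are at most $\mathcal S(t)$. We take $\mathcal A$ linear with $\lambda_o=\lambda_N$, so that $s_*=\sqrt\lambda/\theta$.

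Under the second, the function $x\mapsto x$ has squared $\rho$-norm in $[\gamma,2\gamma]$. For $t\le2\gamma$, both errors are at most $\mathcal A(t)=\sqrt{2\gamma}\,t/\sigma$. This function crosses $\mathcal S$ at $\lambda$, so that $s_*=\theta\sqrt\lambda$.

Let $v$ be the slope of $\hat f$ on the common sample. If $|v|\ge1/2$, its error under the first distribution is at least $\sqrt\sigma/2=\theta^{3/2}s_*/2$. Otherwise its error under the second is at least $\sqrt\gamma/2=\theta s_*/(2\sqrt2)$. Each is at least $\theta s_*/3$. ∎
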